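\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{tcolorbox}
\newtcolorbox{wbox}{colback=white}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Mechanism}

\title{{\Large\bf Optimal Approximate Core Mechanisms for\\ Multiple Partners Matching Games with Private Capacities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple partners matching game, the vertices of a weighted graph form partnerships, possibly repeated, up to their capacities.
Xiao, Lu and Fang gave a mechanism that pays every coalition at least $\frac23$ of its value, but a player can gain from it by hiding capacity.
We let the graph and the weights be public, allow any coalition to understate its capacities, and determine the best worst-case factors attainable with non-negative payments.

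If hidden capacity stays idle, the best factor is still $\frac23$: we give a $\frac23$-approximate core mechanism under which no coalition can raise its total payment.
It runs in polynomial time when the capacities or the weights are given in unary, and a variant with factor $\frac23-\epsilon$ does so on all inputs.
If a coalition can use its hidden capacity for deals among its own members, the best factor is $\frac12$: a polynomial-time mechanism distributes the whole profit and lowers the payment of any such coalition by at least half of the profit from those deals.
Neither constant can be improved, even on bipartite graphs with unit weights, where the core is never empty.

\medskip
\noindent\textbf{JEL Classification:} C71, C78, D82.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Suppose that a platform arranges bilateral deals among companies and divides the revenue.
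Each company tells the platform how many deals it can handle.
It cannot exaggerate, since it may be asked to carry them out, but it can report too few.
There are two reasons to do so. Scarce capacity earns a higher price, and unreported capacity can be used away from the platform.
We ask how much stability the platform can offer when any group of companies may act in this way.

Let $G=(V,E)$ be a simple graph with non-negative integral edge weights $w$, and let $N=V=\{1,\dots,n\}$ be the set of players.
For $b\in\mathbb Z^V_{\ge0}$, a \emph{$b$-matching} is a vector $x\in\mathbb Z^E_{\geq 0}$ with $x(\delta(i))\le b_i$ for all $i$, where $\delta(i)$ consists of the edges at $i$.
An edge may thus be used repeatedly.
We write $\nu(b)$ for the maximum weight of a $b$-matching, and $b|_S$ for the vector that agrees with $b$ on $S$ and vanishes elsewhere.
In the \emph{multiple partners matching game}, a coalition $S\subseteq N$ has value $\nu(b|_S)$.

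A \emph{mechanism} on $(G,w)$ maps every reported vector $b\in\mathbb Z^V_{\ge0}$ to payments $a_i(b)\ge0$ whose sum is at most $\nu(b)$.
It is \emph{budget balanced} if the sum always equals $\nu(b)$.
Put $a(S,b)=\sum_{i\in S}a_i(b)$.
A \emph{deviation} of $S$ at $b$ is an integral vector $c$ with $0\le c\le b$ and $c_j=b_j$ for $j\notin S$.
For $0<\alpha\le1$, we call a mechanism
\begin{enumerate}
\item[\textendash] an \emph{$\alpha$-approximate core mechanism} if $a(S,b)\ge\alpha\,\nu(b|_S)$,
\item[\textendash] \emph{withholding-proof} if $a(S,b)\ge a(S,c)$,
\item[\textendash] \emph{$\alpha$-secession-proof} if $a(S,b)\ge a(S,c)+\alpha\,\nu(b-c)$,
\end{enumerate}
in each case for all $b$, all $S\subseteq N$ and all deviations $c$ of $S$ at $b$.

The first condition is the usual one, and concerns coalitions that leave altogether.
The second says that no cartel gains by leaving capacity idle, even when its members can compensate each other.
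The third also covers \emph{partial} secession, in which $S$ stays on the platform with capacities $c$ and uses $b-c$ on its own.
It implies the other two.
It can also be read as an exact incentive constraint: if the platform pays $a(b)/\alpha$, then reporting all capacity is a dominant strategy for every coalition.

Xiao, Lu and Fang \cite{XLF21}, extending work of Vazirani \cite{Vaz22}, obtained a $\frac23$-approximate core mechanism from optimal LP dual solutions.
A triangle with unit weights and capacities shows that $\frac23$ cannot be raised in general.
Their guarantee improves to $1-\frac1{l_{\min}b_{\min}}$, where $l_{\min}$ is the odd girth and $b_{\min}$ is the least capacity, and it is $1$ on bipartite graphs.
However, their mechanism is not withholding-proof.
Join two sellers of capacity $3$ to five buyers of capacity $1$ by edges of weight $1$.
The sellers are in excess and receive nothing.
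If one of them reports capacity $1$, the sellers become scarce, and that seller receives $1$.

\subsection{Our contributions}

We determine the optimal worst-case factor under each of the two incentive requirements.

First, every weighted graph has a withholding-proof $\frac23$-approximate core mechanism (Theorem \ref{thm:withhold}).
Protection against all cartels therefore costs nothing in the worst case.
The mechanism is polynomial when the capacities or the weights are unary.
For binary input, we obtain the factor $\frac23-\epsilon$ in polynomial time and keep withholding-proofness exact.
No factor above $\frac23$ is possible on all complete bipartite graphs with unit weights, however large the capacities are.
Thus the improvement for large $l_{\min}b_{\min}$ in \cite{XLF21} is lost entirely.

Second, every weighted graph has a budget balanced $\frac12$-secession-proof mechanism, computable in polynomial time, and no factor above $\frac12$ is possible (Theorem \ref{thm:secede}).
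The impossibility holds for bipartite graphs with unit weights, and it assumes neither budget balance nor efficient computation.
In other words, to make full participation dominant for every coalition by non-negative payments, it is sufficient, and in the worst case necessary, to be able to pay out twice the revenue.

The two mechanisms also give the exact trade-off between stability and payout (Theorem \ref{thm:tradeoff}).
For $0<\alpha\le\beta\le1$, withholding-proof $\alpha$-approximate core mechanisms that pay out at least $\beta\,\nu(b)$ exist on all graphs if and only if $2\alpha+\beta\le2$.

Both mechanisms start from the bipartite doubling of $G$ used in \cite{Vaz22,XLF21}.
The first gives the two sides of the doubling different sizes and averages the dual prices over the ratio of the sizes.
The second excludes odd cycles from the doubling and pays marginal contributions on one side.
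The impossibility above $\frac12$ comes from random capacities on the middle levels graph of the hypercube.

\subsection{Related work}

The closest earlier results are those of \cite{Vaz22,XLF21}.
Later work includes the hardness of core membership with repeated edges \cite{GTV25} and the computation of the nucleon, which refines the best approximate core \cite{AC26}.
These papers take the capacities as given.
We know of no earlier approximate core guarantee for these games under either of our incentive requirements.

Manipulation by destroying or keeping back an endowment was studied by Postlewaite \cite{Pos79}, and manipulation of capacities in stable matching by S\"onmez \cite{Son97}.
Young \cite{You85} proved that core selection and monotonicity conflict in general games.
Moulin and Sprumont \cite{MS05} studied group versions of demand monotonicity in cost sharing, to which withholding-proofness is analogous.
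Population monotonicity asks that no player ever lose when another arrives.
It is much more restrictive: Xiao and Fang \cite{XF21} showed that it confines matching games to unions of double-stars.
Immorlica, Mahdian and Mirrokni \cite{IMM08} bounded its approximate version by averaging over random instances, a method that Subsection \ref{sec:lower} follows in spirit.
In kidney exchange, hospitals may hide pairs and match them internally \cite{AR14}.
Ashlagi et al.\ \cite{AFKP15} deter a single hospital from doing so, without money, by giving up at most half of the matches in expectation.

The tools that we use are classical.
Lemma \ref{lem:prices} is a form of the lattice and substitution properties of assignment games \cite{Sha62,SS71}.
Averaging prices along a ray is the idea of Aumann and Shapley \cite{AS74}, and for unit weights our prices change at the supply-to-demand ratios of the egalitarian decomposition \cite{BM04}.
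Lemma \ref{lem:even} comes from the theory of path-matchings and even factors \cite{CG97,KT09} and of valuated matroids \cite{DW92,Mur95}.
We include proofs of both lemmas.
For unit weights and capacities, our second mechanism pays $\frac12$ to each vertex covered by a priority matching of Roth, S\"onmez and \"Unver \cite{RSU05}.

\section{Preliminaries}

\subsection{Two polyhedral results}

Vectors are compared coordinatewise, $b(U)=\sum_{i\in U}b_i$, and $E[U]$ is the set of edges inside $U$.
Let $P(b)$ be the convex hull of the $b$-matchings.

\begin{lemma}[Edmonds \cite{Edm65}, Padberg and Rao \cite{PR82}]\label{lem:edmonds}
A vector $x\ge0$ lies in $P(b)$ if and only if $x(\delta(i))\le b_i$ for all $i\in V$ and $x(E[U])\le\lfloor b(U)/2\rfloor$ for all $U\subseteq V$.
These inequalities can be separated in polynomial time.
\end{lemma}

An \emph{even factor} in a digraph is a set of arcs that forms vertex-disjoint directed paths and directed cycles of even length.
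Cycles of length two are allowed.

\begin{lemma}[Kir\'aly and Makai \cite{KM04}; see also \cite{Tak08}]\label{lem:km}
Suppose that every arc on a directed cycle of a weighted digraph has a reverse arc of the same weight.
Then the maximum weight of an even factor equals the maximum weight of a non-negative arc vector whose out-degrees and in-degrees are at most $1$ and whose sum over the arcs inside $U$ is at most $|U|-1$ for every vertex set $U$ of odd size.
\end{lemma}

Lemma \ref{lem:km} is used only to bound a running time.

\subsection{A comparison principle}

Our mechanisms let the reported capacities enter twice: once as capacities $p$ that are paid for, and once as capacities $q$ that are available as partners.
A \emph{two-sided rule} is a family of functions $\varphi_i(p,q)\ge0$, $i\in N$, such that $\varphi_i$ is non-decreasing in $q$ and non-increasing in $p_j$ for every $j\ne i$.
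Its \emph{total} is $\Phi(p,q)=\sum_i\varphi_i(p,q)$.

\begin{lemma}\label{lem:compare}
Let $a_i(b)=\varphi_i(b,b)$ for a two-sided rule $\varphi$.
For every deviation $c$ of $S$ at $b$,
\[
a(S,b)-a(S,c)\ \ge\ \Phi(b,b)-\Phi(c,b).
\]
\end{lemma}
\begin{proof}
For $j\notin S$ we have $c_j=b_j$, so $\varphi_j(b,b)\le\varphi_j(c,b)$.
For $i\in S$ we have $\varphi_i(c,c)\le\varphi_i(c,b)$.
Summing these $n$ inequalities gives $\Phi(b,b)-a(S,b)+a(S,c)\le\Phi(c,b)$.
\end{proof}

The incentives of all coalitions are therefore controlled by the single function $\Phi$.

\section{A mechanism against withholding}

In this section we build a two-sided rule from the dual prices of the doubled graph.
We scale one side of the doubling by $\lambda$ and integrate the prices against
\[
\omega(\lambda)=\min\{1,\lambda^{-2}\},\qquad \lambda>0 .
\]
The measure $\omega(\lambda)\,d\lambda$ has mass $2$ and is invariant under $\lambda\mapsto1/\lambda$, which yields the approximate core inequalities.
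The function $\omega$ is non-increasing, which yields withholding-proofness.
Finally, the imbalance between the sides leaves enough slack for the odd set constraints, so that the payments can be financed.

\subsection{Pricing capacity in the doubled graph}

Let $\vec E$ contain the arcs $(i,j)$ and $(j,i)$ for every edge $ij$.
For $p,q\in\mathbb R^V_{\ge0}$ define
\begin{equation}\label{eq:f}
f(p,q)=\max\Big\{\sum_{(i,j)\in\vec E}w_{ij}x_{ij}\ :\ x\ge0,\ \ \sum_jx_{ij}\le p_i\ \ \forall i,\ \ \sum_ix_{ij}\le q_j\ \ \forall j\Big\}.
\end{equation}
This is the transportation problem on the doubling of Nemhauser and Trotter \cite{NT75}.
Let $w_{\max}$ be the largest weight.
By LP duality, $f(p,q)$ is the minimum of $p\cdot y+q\cdot z$ over the polytope
\[
D=\{(y,z)\in[0,w_{\max}]^V\times[0,w_{\max}]^V\ :\ y_i+z_j\ge w_{ij}\ \ \forall (i,j)\in\vec E\}.
\]
Hence $f$ is non-decreasing, concave, piecewise linear and positively homogeneous.
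The constraint matrix of $D$ is totally unimodular, and $D$ is invariant under exchanging $y$ and $z$.

\begin{lemma}\label{lem:prices}
Among the optimal pairs $(y,z)\in D$ for $(p,q)$, there is a coordinatewise least $y$, denoted by $y(p,q)$.
It is integral, non-increasing in $p$ and non-decreasing in $q$.
For every $d\ge0$,
\begin{equation}\label{eq:derivative}
f(p+d,q)-f(p,q)=\int_0^1 d\cdot y(p+sd,q)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Let $p'\le p$ and $q'\ge q$.
Let $(y,z)$ be optimal for $(p,q)$ and $(y',z')$ be optimal for $(p',q')$.
Both $(y\wedge y',z\vee z')$ and $(y\vee y',z\wedge z')$ lie in $D$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.
Replacing $(y,z)$ by the first pair changes the objective for $(p,q)$ by
\[
-p\cdot(y-y')^++q\cdot(z'-z)^+\ \le\ -p'\cdot(y-y')^++q'\cdot(z'-z)^+\ \le\ 0 .
\]
The last inequality holds because the second pair is no better than $(y',z')$ for $(p',q')$.
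So the first pair is optimal for $(p,q)$.

Now choose $(y,z)$ to be a vertex of the optimal face that minimizes $\sum_iy_i$.
It is integral, and the previous paragraph forces $y\le y'$.
The case $(p',q')=(p,q)$ shows that $y$ is least, and the general case gives monotonicity.

The function $s\mapsto f(p+sd,q)$ is a minimum of finitely many affine functions.
Its right derivative is the least value of $d\cdot y$ over the optimal pairs, which is $d\cdot y(p+sd,q)$.
This proves \eqref{eq:derivative}.
\end{proof}

\begin{lemma}\label{lem:break}
Let $b\neq0$ be a capacity vector and $F(\lambda)=f(\lambda b,b)$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $\lambda>0$ is not a breakpoint of $F$, then $y_i(\lambda b,b)+y_j(b/\lambda,b)\ge w_{ij}$ for every edge $ij$ with $b_i>0$.
\item $F$ has at most $nw_{\max}$ breakpoints in $(0,\infty)$, and each is a ratio of two integers in $[1,b(V)]$.
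Each $b_iy_i(\lambda b,b)$ is constant on every open interval without breakpoints.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The optimal pairs for $(\lambda b,b)$ are those for $(b/\lambda,b)$ with their two parts exchanged.
So some optimal pair $(y,z)$ for $(\lambda b,b)$ has $z=y(b/\lambda,b)$.
Every optimal pair defines a tangent to $F$ at $\lambda$, so $b\cdot y=F'(\lambda)=b\cdot y(\lambda b,b)$.
As $y\ge y(\lambda b,b)$ and $b_i>0$, we get $y_i=y_i(\lambda b,b)$.
The claim is now the constraint $y_i+z_j\ge w_{ij}$.

(ii) The vector $y(\lambda b,b)$ is integral and non-increasing in $\lambda$, so it changes at most $nw_{\max}$ times.
The right derivative of $F$ is $b\cdot y(\lambda b,b)$, and it is constant on an interval only if each of its non-increasing terms is.
At a breakpoint $\lambda$, the function $b\cdot y$ is not constant on the optimal face, so it varies along an edge of that face.
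By total unimodularity, this edge has a direction $(d,d')$ with entries $0,\pm1$.
Then $\lambda\,b\cdot d+b\cdot d'=0$ and $b\cdot d\ne0$, so $\lambda=|b\cdot d'|/|b\cdot d|$.
\end{proof}

\subsection{Constructing approximate core allocations from unbalanced doublings}

\begin{wbox}
\begin{alg}\label{alg:one}
{\bf (Unbalanced Doubling Mechanism)}
\begin{enumerate}
\item For $\lambda>0$, find the least prices $y(\lambda b,b)$.
\item Pay every player $i$
\[
a_i(b)=\frac{b_i}{3}\int_0^\infty y_i(\lambda b,b)\,\omega(\lambda)\,d\lambda .
\]
\end{enumerate}
\end{alg}
\end{wbox}

In the example from the introduction, the price of a seller is $1$ for $\lambda<\frac56$ and $0$ afterwards, so each seller receives $\frac56$.
A seller who reports capacity $1$ receives only $\frac25$.

By Lemma \ref{lem:prices}, the functions $\varphi_i(p,q)=\frac{p_i}3\int_0^\infty y_i(\lambda p,q)\,\omega(\lambda)\,d\lambda$ form a two-sided rule, and $a_i(b)=\varphi_i(b,b)$.
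The function $\lambda\mapsto f(\lambda p,q)$ vanishes at $0$, is bounded, and has right derivative $p\cdot y(\lambda p,q)$.
Integrating by parts and substituting $t=1/\lambda$, we obtain
\begin{equation}\label{eq:total}
\Phi(p,q)=\frac23\int_1^\infty f(\lambda p,q)\,\lambda^{-3}\,d\lambda=\frac23\int_0^1f(p,tq)\,dt .
\end{equation}

\begin{lemma}\label{lem:one}
The payments of Mechanism \ref{alg:one} sum to at most $\nu(b)$.
It is a withholding-proof $\frac23$-approximate core mechanism.
\end{lemma}
\begin{proof}
By \eqref{eq:total} and concavity, $a(N,b)\le\frac23f(b,b/2)$.
Let $x$ attain $f(b,b/2)$, and put $\bar x_{ij}=\frac23(x_{ij}+x_{ji})$ for every edge $ij$.
Then $\bar x(\delta(i))\le\frac23(b_i+\frac{b_i}2)=b_i$.
Counting the arcs inside $U$ at their heads gives
\[
\bar x(E[U])\le\frac23\cdot\frac{b(U)}2=\frac{b(U)}3 ,
\]
which is at most $\lfloor b(U)/2\rfloor$ when $b(U)\ge2$.
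If $b(U)\le1$, every edge inside $U$ has an end of capacity $0$, so $\bar x(E[U])=0$.
By Lemma \ref{lem:edmonds}, $\bar x\in P(b)$.
Hence $a(N,b)\le w\cdot\bar x\le\nu(b)$.

Next let $\pi_i=\int_0^\infty y_i(\lambda b,b)\,\omega(\lambda)\,d\lambda$.
Integrating Lemma \ref{lem:break}(i) and using the invariance of $\omega(\lambda)\,d\lambda$, we get $\pi_i+\pi_j\ge2w_{ij}$ for every edge whose ends have positive capacity.
For a maximum $b|_S$-matching $x$, it follows that
\[
\nu(b|_S)=\sum_{ij\in E}w_{ij}x_{ij}\le\frac12\sum_{ij\in E}(\pi_i+\pi_j)x_{ij}\le\frac12\sum_{i\in S}b_i\pi_i=\frac32\,a(S,b).
\]

Finally, \eqref{eq:total} shows that $\Phi$ is non-decreasing in $p$.
Withholding-proofness follows from Lemma \ref{lem:compare}.
\end{proof}

\subsection{Computing the allocation}

By Lemma \ref{lem:break}(ii), $F$ has at most $\min\{nw_{\max},b(V)^2\}$ breakpoints.
They can be found by repeatedly intersecting tangents, with a number of linear programs proportional to the number of linear pieces \cite{ES76}.
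The integral in Mechanism \ref{alg:one} is then a finite sum of rational terms.
So the mechanism is polynomial if $b$ or $w$ is given in unary.

For binary input, numerical integration could create small incentives to withhold.
We discretize the two-sided rule instead.

\begin{lemma}\label{lem:discrete}
Let $1/\epsilon$ be a positive integer.
There is a withholding-proof $\frac2{3(1+\epsilon)}$-approximate core mechanism that runs in time polynomial in $1/\epsilon$ and the binary input size.
\end{lemma}
\begin{proof}
Let $r=1+\epsilon$.
For $k\in\mathbb Z$ and $0\le i\le n$, let $p^{k,i}$ have $j$th coordinate $r^{k+1}p_j$ for $j\le i$ and $r^kp_j$ for $j>i$.
Define
\[
m^k_i(p,q)=f(p^{k,i},q)-f(p^{k,i-1},q),\qquad \tilde\varphi_i(p,q)=\frac13\sum_{k\in\mathbb Z}\omega(r^{k+1})\,m^k_i(p,q),
\]
and pay $\tilde\varphi_i(b,b)$ to player $i$.
By \eqref{eq:derivative}, $m_i^k$ is $\epsilon r^kp_i$ times the average of $y_i(\cdot,q)$ over the segment from $p^{k,i-1}$ to $p^{k,i}$.
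Lemma \ref{lem:prices} therefore gives
\begin{equation}\label{eq:sandwich}
\epsilon r^kp_i\,y_i(r^{k+1}p,q)\ \le\ m^k_i(p,q)\ \le\ \epsilon r^kp_i\,y_i(r^kp,q),
\end{equation}
so the series converges, and it shows that $\tilde\varphi$ is a two-sided rule.
The total is
\[
\frac13\sum_k\omega(r^{k+1})\big(f(r^{k+1}p,q)-f(r^kp,q)\big)=\frac13\sum_k\big(\omega(r^k)-\omega(r^{k+1})\big)f(r^kp,q).
\]
Since $\omega$ is non-increasing, the left side is at most $\Phi(p,q)$ and the right side is non-decreasing in $p$.
Hence the payments sum to at most $\nu(b)$, and Lemma \ref{lem:compare} gives withholding-proofness.
By \eqref{eq:sandwich},
\[
p_i\int_{r^{k+1}}^{r^{k+2}}y_i(\lambda p,q)\,\omega(\lambda)\,d\lambda\ \le\ r\,\omega(r^{k+1})\,m_i^k(p,q).
\]
Thus $\tilde\varphi_i\ge\varphi_i/r$, which gives the stated factor.

It remains to evaluate the series for $p=q=b\ne0$.
By Lemma \ref{lem:break}(ii), $b_iy_i(\lambda b,b)$ is constant for $0<\lambda<1/b(V)$.
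It is zero for $\lambda>b(V)$, because $F$ is bounded.
By \eqref{eq:sandwich}, the terms with $r^{k+1}<1/b(V)$ form a geometric series and the terms with $r^k>b(V)$ vanish.
Only $O(1+\epsilon^{-1}\log b(V))$ values of $k$ remain, and each requires $n+1$ linear programs.
\end{proof}

\subsection{Bounding the factor on bipartite graphs}

The next example shows that cartels limit the factor to $\frac23$ without any help from odd cycles or small capacities.

\begin{example}\label{ex:glove}
Let $G=K_{m,m}$ have sides $L,R$ and unit weights, and fix an integer $B\ge1$.
Consider a withholding-proof $\alpha$-approximate core mechanism that always pays out at least $\beta\,\nu(b)$.
Let $c_i=B$ for all $i$.
Since $\nu(c)=mB$, one side, say $L$, has $a(L,c)\ge\beta mB/2$.

Let $b$ equal $mB$ on $L$ and $B$ on $R$.
Then $\nu(b)=mB$, and $c$ is a deviation of $L$ at $b$, so $a(L,b)\ge\beta mB/2$.
Some $i\in L$ has $a_i(b)\le B$.
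The coalition $R\cup\{i\}$ has value $mB$, so $a(R,b)\ge\alpha mB-B$.
Adding the two sides yields
\[
\alpha+\frac\beta2\le1+\frac1m .
\]
\end{example}

The approximate core inequality for $N$ allows us to take $\beta=\alpha$.
Letting $m$ grow, we arrive at our first main result.

\begin{theorem}\label{thm:withhold}
Every weighted graph has a withholding-proof $\frac23$-approximate core mechanism.
It runs in polynomial time if the capacities or the weights are unary, and the factor $\frac23-\epsilon$ is attained in time polynomial in $1/\epsilon$ and the binary input size.
For every $\alpha>\frac23$, some complete bipartite graph with unit weights has no withholding-proof $\alpha$-approximate core mechanism, even if all true and reported capacities must exceed a given number.
\end{theorem}

\section{A mechanism against partial secession}

We now let a coalition use the capacity that it hides.
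By Lemma \ref{lem:compare}, a budget balanced $\frac12$-secession-proof mechanism follows from a two-sided rule with $\Phi(b,b)=\nu(b)$ and $\Phi(b,b)-\Phi(c,b)\ge\frac12\nu(b-c)$.
The natural candidate for the total is $\frac12f$, but $\frac12f(b,b)$ can exceed $\nu(b)$ because \eqref{eq:f} may use odd cycles.
We exclude these cycles and show that the substitution properties of $f$ survive.

\subsection{Removing odd cycles from the doubled graph}

As in Tutte's reduction \cite{Tut54}, split every player $i$ into \emph{units} $(i,1),(i,2),\dots$.
For every edge $ij$, join each unit of $i$ to each unit of $j$ by two opposite arcs of weight $w_{ij}$.
For finite sets $X,Y$ of units, let $g(X,Y)$ be the maximum weight of an even factor whose arcs have their tails in $X$ and their heads in $Y$.
For integral $p,q\ge0$, put $\hat V(p)=\{(i,k):k\le p_i\}$ and $g(p,q)=g(\hat V(p),\hat V(q))$.

Reversing all arcs shows that $g$ is symmetric.
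Every even factor splits into two matchings, and every matching taken in both directions is an even factor.
Hence
\begin{equation}\label{eq:diag}
g(p,q)=g(q,p),\qquad g(b,b)=2\nu(b).
\end{equation}

\begin{lemma}\label{lem:even}
If $X'\subseteq X$, $u\notin X$ and $Y\subseteq Y'$, then
\[
g(X+u,Y)-g(X,Y)\ \le\ g(X'+u,Y')-g(X',Y').
\]
\end{lemma}
\begin{proof}
Order the units in $X\cup Y'\cup\{u\}$, and define a skew-symmetric matrix $T$ on them.
If $v<v'$ are joined by arcs of weight $w_{ij}$, set $T_{vv'}=-T_{v'v}=\xi_{vv'}t^{w_{ij}}$, where $t$ and the $\xi_{vv'}$ are independent indeterminates over $\mathbb Q$.
All other entries are $0$.
For $|I|=|J|$, let $[I,J]$ be the minor of $T$ with rows $I$ and columns $J$, with $[\emptyset,\emptyset]=1$.

The non-zero terms of $[I,J]$ correspond to the arc sets that have tail set $I$ and head set $J$ and form disjoint directed paths and cycles.
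The paths must start in $I\setminus J$, so two terms have the same monomial exactly when they differ by reversing cycles.
Reversing a cycle of length $l$ preserves the sign of the permutation and multiplies the product of the entries by $(-1)^l$.
A monomial therefore survives if and only if it has no odd cycle.
Consequently
\[
g(X,Y)=\max\{\deg_t[I,J]\ :\ I\subseteq X,\ J\subseteq Y,\ |I|=|J|\},
\]
where $\deg_t0=-\infty$, and likewise for the other three pairs in the statement.

Let $(I,J)$ attain $g(X+u,Y)$ and let $(I',J')$ attain $g(X',Y')$.
If $u\notin I$, the left side of the claimed inequality is $0$ and we are done.
Otherwise $u\in I\setminus I'$.
The Grassmann--Pl\"ucker identity for the maximal minors of $(\mathrm{Id}\mid T)$ reads
\[
[I,J]\,[I',J']=\sum_{v\in I'\setminus I}\pm[I-u+v,J]\,[I'+u-v,J']+\sum_{v\in J\setminus J'}\pm[I-u,J-v]\,[I'+u,J'+v].
\]
In each product on the right, the first minor has rows in $X$ and columns in $Y$, and the second has rows in $X'+u$ and columns in $Y'$.
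Taking degrees gives $g(X+u,Y)+g(X',Y')\le g(X,Y)+g(X'+u,Y')$.
\end{proof}

\subsection{Constructing allocations from marginal contributions}

Write $p^{\le i}=p|_{\{1,\dots,i\}}$.
The order of the players is arbitrary, but it is fixed before they report.

\begin{wbox}
\begin{alg}\label{alg:two}
{\bf (Even Factor Mechanism)}
\begin{enumerate}
\item Compute $g(b^{\le i},b)$ for $i=0,1,\dots,n$.
\item Pay every player $i$
\[
a_i(b)=\frac12\big(g(b^{\le i},b)-g(b^{\le i-1},b)\big).
\]
\end{enumerate}
\end{alg}
\end{wbox}

We prove a little more than is needed: a deviating coalition bears at least half of the revenue that the platform loses.

\begin{lemma}\label{lem:two}
Mechanism \ref{alg:two} is budget balanced, and every deviation $c$ of $S$ at $b$ satisfies
\[
a(S,b)-a(S,c)\ \ge\ \frac12\big(\nu(b)-\nu(c)\big)\ \ge\ \frac12\,\nu(b-c).
\]
\end{lemma}
\begin{proof}
Let $\varphi_i(p,q)=\frac12\big(g(p^{\le i},q)-g(p^{\le i-1},q)\big)\geq 0$.
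Adding the units of $i$ one at a time and applying Lemma \ref{lem:even} shows that $\varphi$ is a two-sided rule.
Its total is $\Phi(p,q)=\frac12g(p,q)$, so $a(N,b)=\nu(b)$ by \eqref{eq:diag}.

Applying Lemma \ref{lem:even} in the same way to the units of $\hat V(b)\setminus\hat V(c)$, and using symmetry, we get
\[
g(b,b)-g(c,b)\ \ge\ g(b,c)-g(c,c)\ =\ g(c,b)-g(c,c).
\]
The first and last expressions add up to $2\nu(b)-2\nu(c)$.
Hence $\Phi(b,b)-\Phi(c,b)\ge\frac12(\nu(b)-\nu(c))$, and Lemma \ref{lem:compare} gives the first inequality.
The second holds because the sum of a $c$-matching and a $(b-c)$-matching is a $b$-matching.
\end{proof}

There may be exponentially many units, but we never need to list them.

\begin{lemma}\label{lem:poly}
Mechanism \ref{alg:two} runs in time polynomial in the binary input size.
\end{lemma}
\begin{proof}
Let $S\subseteq N$.
Consider the linear program \eqref{eq:f} for $(p,q)=(b|_S,b)$ with the additional constraint
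\[
\Big(\frac{x_{ij}+x_{ji}}2\Big)_{ij\in E}\in P(b).
\]
It can be solved in polynomial time by Lemma \ref{lem:edmonds} and the ellipsoid method \cite{GLS81}.
We claim that its value is $g(b|_S,b)$.

Given an even factor with tails in $\hat V(b|_S)$ and heads in $\hat V(b)$, let $x_{ij}$ count its arcs from units of $i$ to units of $j$.
This vector is feasible, because the even factor splits into two matchings.

Conversely, let $x$ be feasible.
Let $H$ be the digraph on $\hat V(b)$ formed by the arcs with tails in $\hat V(b|_S)$.
Give the value $x_{ij}/(b_ib_j)$ to each arc of $H$ from a unit of $i$ to a unit of $j$.
This preserves the weight, and all out-degrees and in-degrees are at most $1$.
Now take a random $b$-matching with mean $\big(\frac{x_{ij}+x_{ji}}2\big)$, lift it to a matching of units, and permute the units of each player uniformly and independently.
A given unit of $i$ is matched to a given unit of $j$ with probability $\frac{x_{ij}+x_{ji}}{2b_ib_j}$.
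So the values of the arcs inside an odd set $U$ of units add up to twice the expected number of matching edges inside $U$, which is at most $|U|-1$.
All directed cycles of $H$ lie in $\hat V(b|_S)$, where every arc has a reverse of the same weight.
By Lemma \ref{lem:km}, $H$ has an even factor whose weight is at least that of $x$.
\end{proof}

\subsection{Bounding the factor without budget balance}\label{sec:lower}

For budget balanced mechanisms, Example \ref{ex:glove} with $\beta=1$ already rules out every factor above $\frac12$.
Against idle withholding, giving up budget balance raised the factor to $\frac23$.
We now show that it does not help against partial secession.

The graph below has many coalitions that contain about half of the players and have a perfect matching of their own.
We choose the capacities at random and average the constraints of these coalitions.
Summation by parts then bounds the average by a multiple of the total payment.

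\begin{lemma}\label{lem:lower}
For every $\alpha>\frac12$, some bipartite graph with unit weights has no $\alpha$-secession-proof mechanism.
\end{lemma}
\begin{proof}
Fix $\theta\in(0,1)$ and an integer $M\ge1$ such that
\begin{equation}\label{eq:choice}
\alpha>\frac{2}{(1+\theta)^2(1-\theta^M)^2}.
\end{equation}
Let $k=2J$ be a large even integer.
Asymptotic notation refers to $k\to\infty$ with $\theta$ and $M$ fixed.

\emph{The instances.}
Let $\Omega$ be a set of $2k+1$ elements.
Each side of the bipartite graph is a copy of the family of $(k+1)$-subsets of $\Omega$.
Players $v,v'$ on opposite sides are adjacent if $v\cap v'$ consists of a single element, which we call the \emph{color} of the edge.
In that case $v\cup v'=\Omega$.
There are $n(k+1)/2$ edges, and those of color $s$ form a perfect matching of the players that contain $s$.

For $W\subseteq\Omega$, let $j_v=|v\cap W|$ and
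\[
b^W_v=\min\{M,\max\{0,j_v-J\}\}.
\]
Call $v$ \emph{active} for $W$ if $J\le j_v<J+M$.
For $s\notin W$, the vector $b^{W+s}-b^W$ is the indicator of the active players that contain $s$.
Hence $\nu(b^{W+s}-b^W)\ge\mu_s(W)$, where $\mu_s(W)$ is the number of edges of color $s$ with two active ends.

Let $W$ contain each element of $\Omega$ independently with probability $\frac\theta{1+\theta}$, so that $\Pr[W+s]=\theta\Pr[W]$ for $s\notin W$.

\emph{Averaging the constraints.}
Suppose that $a$ is $\alpha$-secession-proof.
Define
\[
\sigma(j)=\frac j\theta-(k+1-j),\qquad \Lambda=\sigma(J+M)=\frac{k(1-\theta)}{2\theta}+O(1).
\]
The function $\sigma$ is increasing and $\Lambda>0$.
Put $h(j)=1$ for $j\le J+M$ and $h(j)=\Lambda/\sigma(j)$ for $j\ge J+M$.

Fix $W$ and $s\notin W$, and form a coalition by including each player $v\ni s$ with probability $h(j_v)$.
This coalition always includes the active players that contain $s$, so $b^W$ is one of its deviations at $b^{W+s}$.
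Therefore
\[
\sum_{v\ni s}h(j_v)\big(a_v(b^{W+s})-a_v(b^W)\big)\ \ge\ \alpha\,\mu_s(W).
\]
Sum over $s\notin W$, take the expectation over $W$, and rename $W+s$ as $W$ in the positive terms.
This gives
\[
\mathbb E\sum_v\kappa(j_v)\,a_v(b^W)\ \ge\ \alpha\,\mathbb E\sum_{s\notin W}\mu_s(W),
\]
where
\[
\kappa(j)=\frac j\theta\,h(j-1)-(k+1-j)\,h(j)=\sigma(j)h(j)+\frac j\theta\big(h(j-1)-h(j)\big).
\]
We have $\sigma(j)h(j)\le\Lambda$ for all $j$.
The difference $h(j-1)-h(j)$ vanishes for $j\le J+M$, and for larger $j$ it equals
\[
\frac{\Lambda\,(1+1/\theta)}{\sigma(j-1)\sigma(j)}\le\frac{1+1/\theta}{\Lambda}=O(1/k).
\]
So $\kappa(j)\le\Lambda+O(1)$ uniformly for $0\le j\le k+1$.
The payments are non-negative and sum to at most $\nu(b^W)$.
Thus
\begin{equation}\label{eq:main}
\alpha\,\mathbb E\sum_{s\notin W}\mu_s(W)\ \le\ \Big(\frac{k(1-\theta)}{2\theta}+O(1)\Big)\,\mathbb E\,\nu(b^W).
\end{equation}

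\emph{Estimating the two expectations.}
Let $\rho_j$ be the probability that $W$ contains exactly $j$ elements of a fixed $k$-set.
Since $\rho_{j+1}/\rho_j=\theta\,\frac{k-j}{j+1}$ and $J=k/2$, we have $\rho_{J+l}\le\rho_J\theta^l$ for all $l\ge0$, and $\rho_{J+l}=(1+o(1))\rho_J\theta^l$ for fixed $l$.

For an edge $vv'$ of color $s$, the sets $\{s\}$, $v-s$ and $v'-s$ are disjoint.
Hence
\begin{equation}\label{eq:private}
\mathbb E\sum_{s\notin W}\mu_s(W)=\frac{n(k+1)}2\cdot\frac1{1+\theta}\Big(\sum_{l=0}^{M-1}\rho_{J+l}\Big)^2=(1+o(1))\,\frac{nk\rho_J^2\,(1-\theta^M)^2}{2(1+\theta)(1-\theta)^2}.
\end{equation}

Every edge $vv'$ satisfies $j_v+j_{v'}\le|W|+1$.
So the players with $j_v\le|W\setminus v|+1$ cover all edges, and $\nu(b^W)$ is at most their total capacity.
The variables $j_v$ and $|W\setminus v|$ are independent, and for $l\ge1$,
\[
\Pr[j_v=J+l]=\frac{\rho_{J+l}+\theta\rho_{J+l-1}}{1+\theta}\le\frac{2\rho_J\theta^l}{1+\theta},
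\qquad
\Pr\big[|W\setminus v|\ge J+l-1\big]\le\frac{\rho_J\theta^{l-1}}{1-\theta}.
\]
As $b^W_v\le\max\{0,j_v-J\}$, it follows that
\begin{equation}\label{eq:budget}
\mathbb E\,\nu(b^W)\le\frac{2n\rho_J^2}{1-\theta^2}\sum_{l\ge1}l\,\theta^{2l-1}=\frac{2n\rho_J^2\,\theta}{(1-\theta^2)^3}.
\end{equation}

Substituting \eqref{eq:private} and \eqref{eq:budget} into \eqref{eq:main} yields
\[
\alpha\le\frac{2+o(1)}{(1+\theta)^2(1-\theta^M)^2}.
\]
For large $k$ this contradicts \eqref{eq:choice}.
\end{proof}

Lemmas \ref{lem:two}, \ref{lem:poly} and \ref{lem:lower} give our second main result.

\begin{theorem}\label{thm:secede}
Every weighted graph has a budget balanced $\frac12$-secession-proof mechanism, computable in time polynomial in the binary input size.
For every $\alpha>\frac12$, some bipartite graph with unit weights has no $\alpha$-secession-proof mechanism, whether budget balanced or not.
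\end{theorem}

Mixtures of our two mechanisms meet the bound of Example \ref{ex:glove} along its whole range.

\begin{theorem}\label{thm:tradeoff}
Let $0<\alpha\le\beta\le1$.
Every weighted graph has a withholding-proof $\alpha$-approximate core mechanism that always pays out at least $\beta\,\nu(b)$ if and only if $2\alpha+\beta\le2$.
\end{theorem}
\begin{proof}
Necessity follows from Example \ref{ex:glove}.
For sufficiency, note that $\alpha\le\frac23$.
If $\alpha\le\frac12$, use Mechanism \ref{alg:two}.
Otherwise let $\tau=6\alpha-3$, and add $\tau$ times the payments of Mechanism \ref{alg:one} to $1-\tau$ times those of Mechanism \ref{alg:two}.
The result is withholding-proof.
Its factor is $\frac23\tau+\frac12(1-\tau)=\alpha$, and it pays out at least the fraction $\frac23\tau+(1-\tau)=2-2\alpha\ge\beta$ of $\nu(b)$.
\end{proof}

\section{Concluding remarks}

Our guarantees hold for all coalitions, so they remain valid when one agent owns several vertices and collects their payments.
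They therefore apply to the partitioned matching games that model international kidney exchange with transferable utility \cite{BBKPP23}.
There a country hides a patient--donor pair by reporting capacity $0$, and neither mechanism depends on vertices of capacity $0$.
The two impossibility results also hold for ordinary assignment games, in which every capacity is $0$ or $1$.
Indeed, each proof uses only bounded capacities, and a mechanism on the graph of units induces one on the original graph by adding up the payments to the units of each player.

Several questions remain open.
We do not know whether a withholding-proof mechanism can attain exactly $\frac23$ in polynomial time when both the capacities and the weights are binary.
Our impossibility proofs use large coalitions, and they leave open the best factor on bipartite graphs when only single players deviate.
We have also not treated the variant of the game in which each edge may be used only once.

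\begin{thebibliography}{99}
\small

\bibitem{AFKP15}
I.~Ashlagi, F.~Fischer, I.~A. Kash, and A.~D. Procaccia.
Mix and match: A strategyproof mechanism for multi-hospital kidney exchange.
\emph{Games Econ. Behav.} 91, 2015.

\bibitem{AR14}
I.~Ashlagi and A.~E. Roth.
Free riding and participation in large scale, multi-hospital kidney exchange.
\emph{Theor. Econ.} 9, 2014.

\bibitem{AS74}
R.~J. Aumann and L.~S. Shapley.
\emph{Values of Non-Atomic Games}.
Princeton University Press, 1974.

\bibitem{AC26}
H.~Aziz and G.~Cs\'aji.
Computing the nucleon of matching games.
arXiv:2610.29731, 2026.

\bibitem{BBKPP23}
M.~Benedek, P.~Bir\'o, W.~Kern, D.~P\'alv\"olgyi, and D.~Paulusma.
Partitioned matching games for international kidney exchange.
arXiv:2301.13181, 2023.

\bibitem{BM04}
A.~Bogomolnaia and H.~Moulin.
Random matching under dichotomous preferences.
\emph{Econometrica} 72, 2004.

\bibitem{CG97}
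W.~H. Cunningham and J.~F. Geelen.
The optimal path-matching problem.
\emph{Combinatorica} 17, 1997.

\bibitem{DW92}
A.~W.~M. Dress and W.~Wenzel.
Valuated matroids.
\emph{Adv. Math.} 93, 1992.

\bibitem{Edm65}
J.~Edmonds.
Maximum matching and a polyhedron with $0,1$-vertices.
\emph{J. Res. Nat. Bur. Standards} 69B, 1965.

\bibitem{ES76}
M.~J. Eisner and D.~G. Severance.
Mathematical techniques for efficient record segmentation in large shared databases.
\emph{J. ACM} 23, 1976.

\bibitem{GTV25}
R.~R. Gangam, S.~Taherijam, and V.~V. Vazirani.
On the core of the $b$-matching game.
arXiv:2502.01914, 2025.

\bibitem{GLS81}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
The ellipsoid method and its consequences in combinatorial optimization.
\emph{Combinatorica} 1, 1981.

\bibitem{IMM08}
N.~Immorlica, M.~Mahdian, and V.~S. Mirrokni.
Limitations of cross-monotonic cost-sharing schemes.
\emph{ACM Trans. Algorithms} 4, 2008.

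\bibitem{KM04}
T.~Kir\'aly and M.~Makai.
On polyhedra related to even factors.
In \emph{Proc. IPCO}, 2004.

\bibitem{KT09}
Y.~Kobayashi and K.~Takazawa.
Even factors, jump systems, and discrete convexity.
\emph{J. Combin. Theory Ser. B} 99, 2009.

\bibitem{MS05}
H.~Moulin and Y.~Sprumont.
On demand responsiveness in additive cost sharing.
\emph{J. Econ. Theory} 125, 2005.

\bibitem{Mur95}
K.~Murota.
Finding optimal minors of valuated bimatroids.
\emph{Appl. Math. Lett.} 8, 1995.

\bibitem{NT75}
G.~L. Nemhauser and L.~E. Trotter.
Vertex packings: Structural properties and algorithms.
\emph{Math. Program.} 8, 1975.

\bibitem{PR82}
M.~W. Padberg and M.~R. Rao.
Odd minimum cut-sets and $b$-matchings.
\emph{Math. Oper. Res.} 7, 1982.

\bibitem{Pos79}
A.~Postlewaite.
Manipulation via endowments.
\emph{Rev. Econ. Stud.} 46, 1979.

\bibitem{RSU05}
A.~E. Roth, T.~S\"onmez, and M.~U. \"Unver.
Pairwise kidney exchange.
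\emph{J. Econ. Theory} 125, 2005.

\bibitem{Sha62}
L.~S. Shapley.
Complements and substitutes in the optimal assignment problem.
\emph{Naval Res. Logist. Quart.} 9, 1962.

\bibitem{SS71}
L.~S. Shapley and M.~Shubik.
The assignment game I: The core.
\emph{Int. J. Game Theory} 1, 1971.

\bibitem{Son97}
T.~S\"onmez.
Manipulation via capacities in two-sided matching markets.
\emph{J. Econ. Theory} 77, 1997.

\bibitem{Tak08}
K.~Takazawa.
A weighted even factor algorithm.
\emph{Math. Program.} 115, 2008.

\bibitem{Tut54}
W.~T. Tutte.
A short proof of the factor theorem for finite graphs.
\emph{Canad. J. Math.} 6, 1954.

\bibitem{Vaz22}
V.~V. Vazirani.
The general graph matching game: Approximate core.
\emph{Games Econ. Behav.} 132, 2022.

\bibitem{XF21}
H.~Xiao and Q.~Fang.
Population monotonicity in matching games.
arXiv:2105.00621, 2021.

\bibitem{XLF21}
H.~Xiao, T.~Lu, and Q.~Fang.
Approximate core allocations for multiple partners matching games.
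arXiv:2107.01442, 2021.

\bibitem{You85}
H.~P. Young.
Monotonic solutions of cooperative games.
\emph{Int. J. Game Theory} 14, 1985.

\end{thebibliography}
\end{document}
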